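# The capacity of a curriculum: example ordering in high-dimensional online learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical physics usually describes a curriculum by a schedule of a few macroscopic variables. An actual curriculum is a permutation of the training set. We study how much control this permutation gives over one pass of stochastic gradient descent on $P=\alpha N$ examples in dimension $N\to\infty$. We consider teacher–student regression with Gaussian inputs and label noise, a smooth nondegenerate student with $K$ hidden units and fixed readout, and a sufficiently small constant learning rate $\eta$ independent of $N$. First, for a Lipschitz teacher, bounded loss derivatives, a generically invertible loss Hessian and $\alpha\neq1$, the reachable weights have covering dimension $\min\{2\alpha,K\alpha,K\}$ per input coordinate. Each example therefore controls at most two parameters, and the dimension becomes full at $\alpha=\max\{1,K/2\}$. Second, once $\eta\alpha$ exceeds a constant, every target in a bounded nondegenerate region is reached with mean squared error at most $(\log N)^8/N$, by an order computable in polynomial time. This condition on $\eta\alpha$ is necessary up to a constant factor. In that regime, one suitably ordered pass reproduces any estimator with values in the region.

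## 1 Introduction

The outcome of stochastic gradient descent (SGD) depends on the order of the examples, and curriculum learning tries to exploit this dependence [1]. In high dimension, online SGD reduces to differential equations for a few order parameters [2], on which training protocols can be compared [3] or optimized [4]. Mignacco and Mori [5] developed this idea into a general optimal-control framework and used it to compute difficulty schedules. Later work allows an incoming example to be selected according to its margin [6]. In these settings, each example is drawn independently of the current weights. The best curriculum for a given dataset is an optimum over all $P!$ orders, and this independence is then lost.

Less is known about that optimum. Experiments show that reordering can disrupt training or insert backdoors [7], and the leading order-dependent term in an epoch is known [7, 8]. Over many epochs, well-chosen orders improve convergence rates [9, 10]. The improvement can be exponential in one dimension, although this fails for worst-case problems in high dimension [9]. Machine teaching steers a learner using examples that may be repeated or synthesized [11, 12]. Certifying an optimal order is hard in the worst case [13]. These results do not describe what one pass can reach when every example must be used exactly once and there are only a constant number of examples per parameter.

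In this paper, we study that regime for the noisy teacher–student model of [5], with standard Gaussian inputs, fixed readout and a small constant learning rate. We compute the dimension of the reachable set, under additional regularity assumptions. We then show that a finite value of $\alpha$ suffices for asymptotically exact control of all $NK$ weights. At such values, an optimal order matches any estimator in a prescribed bounded nondegenerate region.

## 2 Theoretical framework

### 2.1 The model

The dataset consists of $P=\lfloor\alpha N\rfloor$ independent examples
$$
a_\mu=\frac{x_\mu}{\sqrt N},\qquad x_\mu\sim\mathcal N(0,I_N),\qquad y_\mu=f_*(W_*^\top a_\mu)+\sigma_n z_\mu ,
$$
where $\sigma_n>0$ and the $z_\mu$ are independent standard Gaussians. The teacher $W_*\in\mathbb R^{N\times M}$ satisfies $\|W_*\|^2\le LN$, and $|f_*(u)|\le L(1+|u|)^L$. Throughout, $\|\cdot\|$ is the Frobenius norm, and $K,M,L$ are fixed.

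The student predicts $f(W^\top a)$, with $W\in\mathbb R^{N\times K}$. For the loss $\ell(h,y)=\psi(y-f(h))$, define
$$
g(h,y)=-\nabla_h\ell=\psi'(y-f(h))\nabla f(h),\qquad D(h,y)=\partial_h g(h,y).
$$
We always make the following two assumptions.

**(A1) Regularity.** The functions $f,\psi$ are $C^3$, $f$ is Lipschitz, $\psi\ge0$, and $\psi'(0)=0<\psi''(0)$. The quantities $|g(0,y)|$, $|\partial_hg|$ and $|\partial_h^2g|$ are at most $L(1+|y|)$.

**(A2) Nondegeneracy.** For every nonzero vector $b$ and nonzero $K\times K$ matrix $B$, neither $b\cdot\nabla f(h)$ nor $(Bh)\cdot\nabla f(h)$ vanishes identically.

The dimension formula also uses a third assumption.

**(A3) Bounded derivatives and generic invertibility.** The function $f_*$ is Lipschitz. The function $g$ and its first two derivatives in $(h,y)$ are bounded. The matrix $D(h,y)$ is invertible for almost every $(h,y)$.

### 2.2 Learning dynamics

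An order $\pi$ presents every example once:
$$
W\leftarrow W+\eta F_{\pi(k)}(W),\quad k=1,\dots,P,\qquad F_\mu(W)=a_\mu\, g(W^\top a_\mu,y_\mu)^\top. \tag{1}
$$
We write $W^\pi$ for the final weights, starting from $W_0$. The limit $N\to\infty$ is taken at fixed $\alpha$ and $\eta>0$. An event holds *typically* if its probability tends to one.

### 2.3 Optimal control

The control is $\pi$, which may depend on the whole dataset. The reachable set is $\mathcal R=\{W^\pi\}_\pi$, and the usual objective is
$$
\epsilon_g(W)=\tfrac12\,\mathbb E\big(f_*(W_*^\top a)-f(W^\top a)\big)^2 .
$$
Initial and target weights lie in
$$
\mathcal W_R=\{W:\ R^{-1}I\preceq W^\top W/N\preceq RI\},\qquad R\ge1 .
$$
A nondegeneracy condition is needed because identical hidden units remain identical under every order.

### 2.4 Special cases of interest

**Committee machines.** Let $f(h)=\sum_kv_k\phi(h_k)$, with all $v_k\ne0$ and $\phi=\operatorname{erf}$ or $\tanh$. Assumption (A2) follows by differentiating the two putative identities, since $\phi''$ is not constant. The square loss satisfies (A1), so the soft committee machine of [2, 5] is included.

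The loss $\psi=\log\cosh$ also satisfies (A3) for a Lipschitz teacher. Indeed, $\det D$ is analytic and tends to $\prod_kv_k\phi''(h_k)$ as $y\to\infty$.

**Linear regression.** For $K=1$ and $f(h)=h$, the square loss satisfies (A1) and (A2). With a Lipschitz teacher, $\psi=\log\cosh$ satisfies all three assumptions.

## 3 Results

### 3.1 Capacity

Let $\mathcal N(\varepsilon)$ be the smallest number of balls of radius $\varepsilon\sqrt N$ that cover $\mathcal R$.

**Theorem 1.** *Assume (A1)–(A3). Fix $R$ and $\alpha\ne1$, and let $W_0\in\mathcal W_R$ be independent of the data. There is $\eta_1>0$ such that, for every $\eta\le\eta_1$, every $\gamma>0$ and every sufficiently small fixed $\varepsilon$, typically*
$$
\left|\frac{\log\mathcal N(\varepsilon)}{N\log(1/\varepsilon)}-d\right|\le\gamma,\qquad d=\min\{2\alpha,\ K\alpha,\ K\}. \tag{2}
$$

The terms $K\alpha$ and $K$ count the coefficients of the updates and the weights. The term $2\alpha$ has a different origin. Specifying every position to relative accuracy $\delta$ takes $P\log(1/\delta)$ nats. Overlaps between distinct inputs have random signs, so shifting an example by $\delta$ changes its preactivation by order $\sqrt\delta$. Resolution $\varepsilon$ therefore corresponds to $2P\log(1/\varepsilon)$ nats. The same scaling gives a Brownian path dimension two [14]. The theorem shows that there is no further obstruction.

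Consequently, the reachable set has full dimension above
$$
\alpha_c=\max\{1,K/2\}
$$
and deficient dimension below it. For $K\ge2$, the threshold is one example for every two trainable parameters. Below it, $\mathcal R$ cannot approximate a ball of radius proportional to $\sqrt N$ to arbitrary relative accuracy.

### 3.2 Exact control

**Theorem 2.** *Assume (A1) and (A2), and fix $R$. There are $\eta_0,T_0>0$ such that, if $\eta\le\eta_0$ and $\eta\alpha\ge T_0$, the following holds typically. For all $W_0,W^\dagger\in\mathcal W_R$ simultaneously, there is an order with*
$$
\|W^\pi-W^\dagger\|\le(\log N)^4. \tag{3}
$$
*Given the data, $W_0$ and $W^\dagger$, a randomized algorithm finds such an order with probability tending to one. It uses polynomially many arithmetic operations and evaluations of $g$ and $D$.*

*Conversely, if $\eta\le\eta_0$ and $\eta\alpha\le1/T_0$, then typically no order moves any $W_0\in\mathcal W_R$ by more than $\sqrt N/2$.*

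*If $K=1$ and $f'(0)\ne0$, the lower bound in the definition of $\mathcal W_R$ can be dropped.*

The weights have norm of order $\sqrt N$, so the relative error in (3) vanishes at fixed $\alpha$. Since the statement is simultaneous in the target, $W^\dagger$ may be computed from the same data.

### 3.3 Optimal curricula

On bounded sets, $\epsilon_g$ is Lipschitz in $W/\sqrt N$. Theorem 2 therefore gives the following.

**Corollary 3.** *Assume (A1), (A2), $\eta\le\eta_0$, $\eta\alpha\ge T_0$ and $W_0\in\mathcal W_R$. Typically:*

1. *$\min_\pi\epsilon_g(W^\pi)\le\min_{W\in\mathcal W_R}\epsilon_g(W)+o(1)$.*
2. *For any estimator $\widehat W$ with values in $\mathcal W_R$, an order computed without knowledge of the teacher achieves $\epsilon_g(W^\pi)=\epsilon_g(\widehat W)+o(1)$.*

As an example, take a linear teacher and student, the square loss, $W_*\sim\mathcal N(0,I_N)$ and $W_0=0$. Let $E=\|W-W_*\|^2/N$. Under random order, the order-parameter equation is $E'=-2\eta E+\eta^2(E+\sigma_n^2)$. The best learning-rate schedule is $\eta=E/(E+\sigma_n^2)$. Its error and the Bayes error [15] satisfy, respectively,
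$$
\frac1{E_{\rm sched}(\alpha)}=1+\int_0^\alpha\frac{{\rm d}s}{\sigma_n^2+E_{\rm sched}(s)},\qquad
\frac1{E_{\rm Bayes}}=1+\frac{\alpha}{\sigma_n^2+E_{\rm Bayes}} .
$$
Since $E_{\rm sched}$ is strictly decreasing, $E_{\rm sched}>E_{\rm Bayes}>0$. For $\alpha\ge T_0/\eta_0$, one pass at the constant rate $\eta_0$ attains $E_{\rm Bayes}$ with an order computed from the data. An order chosen with knowledge of the teacher attains asymptotically zero error, despite the label noise.

## 4 Discussion

The order of a dataset carries a number of controls proportional to $N$. Theorem 1 counts them, and Theorem 2 shows that they suffice to prescribe the trained network at finite $\alpha$. Optimal macroscopic schedules therefore need not be optimal curricula. The same conclusion applies to an adversary who knows the data and initialization and controls only the order.

Both proofs refine an order through successively finer partitions. The passage from one scale to many in Theorem 1 follows the idea of local entropy averages [16], and the single-scale estimate is a version of the energy method for random fractals. In Theorem 2, the gain from refining a block is analogous to the $n^{3/2}$ gain from ranking a tournament [17]. We obtain it by a Gaussian rounding of Grothendieck type [18]. The main difficulty is to reuse the same examples at every scale without losing logarithmic factors.

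## 5 Limitations and perspectives

The proofs require Gaussian data, positive label noise, a fixed readout and a small learning rate. Some noise assumption is necessary: in noiseless least squares, small SGD steps never increase the distance to the teacher. The ordering algorithm reads all the data and needs its target, so it saves no computation over the estimator it reproduces.

Theorem 1 omits $\alpha=1$, and full dimension does not by itself imply that a ball is covered. Whether a small ball can be reached with vanishing relative error for every $\alpha>\alpha_c$ remains open, as does the best value of $T_0$.

---

# Supplementary Material

## S1 Estimates on the data

Constants $c,C>0$ may change from line to line and depend on the model and on $R$. We omit integer parts.

A *pool* is a set of $\beta N$ indices chosen independently of the data. Its *duration* is $\eta\beta$. The number of pools used never depends on $N$. Labels have bounded moments, so the average of $(1+|y_\mu|)^2$ over each pool is typically at most $C$.

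Let $A_S$ have rows $a_\mu^\top$, $\mu\in S$, and let $\Gamma_S$ be $A_SA_S^\top$ with its diagonal set to zero. We drop $S$ when it is clear. An ordered partition of $S$ has a *precedence matrix* $\Pi$. Its entry $\Pi_{\nu\mu}$ is $1$, $1/2$ or $0$ according as the block of $\mu$ precedes, equals or follows that of $\nu$. We write $J=\Pi\circ\Gamma$ for the entrywise product, and $\|\cdot\|_4$ for the Schatten norm.

**Lemma S1.** *Typically, the following hold for all nonempty subsets of a pool $\mathcal G$ of size $\beta N$. In (a) and (b), $|S|=sN$ and $\theta=s\log(e\beta/s)$.*

- *(a) $\|A_SA_S^\top-I\|_{\rm op}\le C(\sqrt\theta+\theta)$.*
- *(b) Every ordered partition of $S$ has $\|J\|_{\rm op}\le C(\sqrt\theta+\theta)$.*
- *(c) If $\beta\ge1$, $b\ge2$, $\|\Lambda\|^2\le N$ and $\lambda_\mu=\Lambda^\top a_\mu$, then*
$$\sum_{\mu\in\mathcal G}|\lambda_\mu|^2\mathbf 1_{|\lambda_\mu|>b}\le C(\beta^{-1}+b^{-2}\log b)\beta N.$$
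- *(d) Disjoint sets $S,T$ of size at least $\log^2N$ satisfy $\|A_SA_T^\top\|^2\ge|S||T|/(4N)$.*
- *(e) If $n\ge\log^3N$ and $|S|\le2n$, then $\|\Gamma_S\|_4^4\le C_\beta n^3/N^2$.*

*Proof.* (a) The square roots of the eigenvalues of $NA_SA_S^\top$ lie within $\sqrt{|S|}+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$ [19]. Take $u^2=4N\theta$. There are at most $e^{N\theta}$ sets of that size, and the sum of $e^{-N\theta}$ over sizes tends to zero.

(b) A precedence matrix is, off the diagonal, an average of those of total orders. Bisect a total order repeatedly. The pairs first separated at depth $j$ form a block-diagonal matrix. By (a), its norm is at most $C(\sqrt{\theta_j}+\theta_j)$, where $\theta_j=2^{1-j}(j+1)\theta$. Sum over $j$.

(c) By (a), the set $S=\{|\lambda_\mu|>b\}$ has size at most $C\beta N/b^2$. The sum is at most $N\|A_S\|_{\rm op}^2$, and (a) applies again.

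(d) First let $|S|=|T|=k=\lceil\log^2N\rceil$. Conditionally on $A_T$ with $A_TA_T^\top\succeq I/2$, a chi-square bound gives failure probability $e^{-ck^2}$. There are at most $(\beta N)^{2k}$ pairs. Larger sets follow by averaging over subsets of size $k$.

(e) For a uniformly random subset $S'\subset S$, the matrix $\Gamma_S$ is four times the expectation of its $(S',S\setminus S')$ block, padded with zeros. Condition on the inputs in $S\setminus S'$, whose operator norm is at most $C_\beta$. The block then has Schatten norm at most $C_\beta N^{-1/2}\|Z\|_4$, for a standard Gaussian matrix $Z$ with at most $2n$ rows and columns. We have $\mathbb E\|Z\|_4\le Cn^{3/4}$, and an excess $n^{3/4}$ has probability at most $e^{-n^{3/2}/2}$. Take a union bound over the $e^{O(n\log N)}$ pairs of sets. ∎

**Lemma S2.** *Let $\varphi$ be continuous on $\mathbb R^k\times[-Y,Y]$, with $|\varphi(u,y)|\le C(1+|u|^2)$. Given $\varepsilon,R'>0$, every pool with sufficiently large $\beta$ typically has the following property. Uniformly over $\|B\|^2\le R'N$, its average of $\varphi(B^\top a_\mu,y_\mu)\mathbf 1_{|y_\mu|\le Y}$ is within $\varepsilon$ of the expectation.*

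*Proof.* Approximate $\varphi$ by a bounded Lipschitz function, with error at most $\varepsilon/8+C|u|^2\mathbf 1_{|u|>b}$. Lemma S1(c) and Gaussian tails control the last term for large $b$ and $\beta$. For the approximation, $\|A\|_{\rm op}^2\le C\beta$ reduces the supremum to a net of size $e^{C'N}$, with $C'$ independent of $\beta$. At each point, Hoeffding's inequality gives failure probability $e^{-c'\beta N}$. ∎

**Lemma S3.** *There are $c_0,Y_0>0$ with the following property. Let $W\in\mathcal W_{4R}$, $\|\Lambda\|^2=N$, $e\in\mathbb R^K$ with $|e|=1$, and $0<\kappa\le c_0$. For a fresh example, set $h=W^\top a$ and $\lambda=\Lambda^\top a\in\mathbb R^K$. Then*

- *(a) $\mathbb E[(\lambda\cdot g)_+\mathbf 1_{|y|\le Y_0}]\ge c_0$;*
- *(b) $\mathbb P(|y|\le Y_0,\ |g|<1/c_0,\ |e\cdot g|>c_0)\ge c_0$;*
- *(c) $\mathbb P(|y|\le Y_0,\ |\lambda|<1/c_0,\ |D^\top\lambda|>c_0,\ |g|<\kappa)\ge c_0\kappa$.*

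*For pools with $\beta\ge\beta_0(\kappa)$, the empirical versions typically hold simultaneously in $W,\Lambda,e$.*

*Proof.* Write $\lambda=Bh+\zeta$, with $\zeta$ Gaussian and independent of $h$. At least one of $B$ and $\operatorname{Cov}\zeta$ is nonzero. By (A2), $\lambda\cdot\nabla f(h)$ is not almost surely zero. This remains true at $W=0$ if $K=1$ and $f'(0)\ne0$.

The possible covariances of $(h,\lambda)$ form a compact set, so $\mathbb E\min\{1,|\lambda\cdot\nabla f|\}\ge c$. Hence, with probability bounded below, $|\lambda\cdot\nabla f|\ge c$ while $h$, $\lambda$ and the teacher output are bounded. Given such an input, the residual $r=y-f(h)$ has density bounded below on $[-1,1]$. Moreover,
$$
g=\psi'(r)\nabla f,\qquad D=-\psi''(r)\nabla f\nabla f^\top+\psi'(r)\nabla^2f .
$$
Choosing $r$ in a small interval of the appropriate sign proves (a). The same choice with $\Lambda=we^\top$ proves (b). Choosing $|r|\le c\kappa$ proves (c). The empirical versions follow from Lemma S2 with continuous cutoffs, after decreasing $c_0$. ∎

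## S2 Dynamics of ordered partitions

For an ordered partition $\mathcal P$ of $S$ and an input $X\in\mathbb R^{N\times K}$, define
$$
h=AX+\eta J\,G(h),\qquad \Psi_{\mathcal P}(X)=X+\eta A^\top G(h), \tag{S1}
$$
where $G(h)$ has rows $g(h_\mu,y_\mu)^\top$. For a total order, this is exactly (1). For a coarser partition, it gives weight $1/2$ to each undecided precedence.

**Lemma S4.** *Let $S$ lie in a pool of size at most $\beta N$, where $\beta\ge1$. Suppose that $|y_\mu|\le Y$ on $S$, that $t=\eta\beta$ is sufficiently small, and that $\|X\|\le C\sqrt N$. Then (S1) has a unique solution. With constants depending on $Y$:*

*(a) We have $\|G\|\le C\sqrt{\beta N}$, $\|h-AX\|\le Ct\sqrt{\beta N}$ and $\|\Psi_{\mathcal P}(X)-X\|\le Ct\sqrt N$. The map $X\mapsto G$ is $C\sqrt\beta$-Lipschitz. The map $\Psi_{\mathcal P}-{\rm id}$ is $Ct$-Lipschitz, so $\Psi_{\mathcal P}$ is invertible.*

*(b) Let primes refer to another partition with the same input, and put $u=(J'-J)G$. Then*
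$$
\|h'-h\|\le2\eta\|u\|,\quad \|h'-h-\eta u\|\le Ct\eta\|u\|,\quad \|\Psi_{\mathcal P'}(X)-\Psi_{\mathcal P}(X)\|\le C\eta^2\sqrt\beta\,\|u\|.
$$

*Under (A3), no label restriction is needed.*

*Proof.* Lemma S1 gives $\|A\|_{\rm op}^2,\|J\|_{\rm op}\le C\beta$, so the first equation in (S1) is a contraction. The bounds follow from $\|G\|\le C(\sqrt{\beta N}+\|h\|)$ and the identity $h'-h=\eta u+\eta J'(G'-G)$. ∎

We also need a bound without a label restriction. For a total order on any $S$, put $\omega=\eta(\|A_S\|_{\rm op}^2+\|J\|_{\rm op})$. By (A1), $|g|\le C(1+|y|)(1+|h|)$, but the form of the loss gives more. Choose $h_0$ with $\nabla f(h_0)\ne0$. The bound at $h_0$ implies $|\psi'(r)|\le C(1+|r|)$. Since $f$ is Lipschitz, $|g(h,y)|\le C(1+|y|+|h|)$. For small $\omega$, equation (S1) then gives $\|G\|\le C(\sqrt P+\|A_S\|_{\rm op}\sqrt N)$, and hence
$$
\|\Psi(X)-X\|\le C\big(\sqrt{\omega\eta\alpha}+\omega\big)\sqrt N . \tag{S2}
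$$

## S3 Proof of Theorem 1

Constants may now depend on $\alpha$. Take $\eta_1$ small enough that Lemma S4 applies to the whole dataset and all iterates stay in $\mathcal W_{2R}$.

### S3.1 Upper bound

The set $\mathcal R$ lies in a ball of radius $C\sqrt N$ in an affine space of dimension $K\min\{P,N\}$. This gives the terms $K\alpha$ and $K$ in (2).

Next, cut any order into $q$ consecutive blocks of nearly equal size. By Lemmas S1(b) and S4(b), its output is within $C\sqrt{N\log q/q}$ of the output of that partition. There are at most $q^P$ such partitions. Taking $q=\varepsilon^{-2}\log^2(1/\varepsilon)$ gives the term $2\alpha$.

### S3.2 Reduction of the lower bound to one scale

Give the examples independent uniform times in $[0,1]$, and let $\pi$ be the resulting order. The first $j$ digits in base $m$ define an ordered partition $\mathcal P_j$. Write $V_j=\Psi_{\mathcal P_j}(W_0)$.

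The blocks of $\mathcal P_j$ are pools of size $(1+o(1))\delta N$, where $\delta=\alpha m^{-j}$. Thus Lemmas S1(b) and S4(b) show that, typically, every refinement of $\mathcal P_j$ satisfies
$$
\|J'-J\|_{\rm op}\le C\sqrt\delta,\qquad \|h'-h\|+\|V'-V_j\|\le C\sqrt{\delta N}. \tag{S3}
$$
Here $V'$ is the refined output, and $C$ does not depend on $m$ or $j$.

**Lemma S5.** *Given $\gamma,C_3>0$, there are $m,j_0$ such that the following holds for each fixed $j\ge j_0$. There is a typical event $\mathcal E_j$, determined by the data and $\mathcal P_{j+1}$, for which every $Z$ satisfies*
$$
\mathbb P\Big(\mathcal E_j,\ \|V_{j+1}-Z\|\le C_3\sqrt{N/m^{j+1}}\ \Big|\ {\rm data},\mathcal P_j\Big)\le m^{-(d/2-3\gamma)N}.
$$

To deduce the theorem, let $j_1=\lfloor2\log(1/\varepsilon)/\log m\rfloor$. For typical data, with conditional probability at least $1/2$, all the events $\mathcal E_j$ and (S3) hold for $j_0\le j\le j_1$.

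On this event, $\|W^\pi-Z\|\le\varepsilon\sqrt N$ implies the distance bound in Lemma S5 for every $j_0\le j<j_1$, with $C_3$ independent of $m$. Multiplying the conditional probabilities bounds the mass of any one ball. Hence
$$
\mathcal N(\varepsilon)\ge\tfrac12\,m^{(d/2-3\gamma)N(j_1-j_0)}.
$$
Since $\gamma$ is arbitrary, this proves the lower bound in (2).

### S3.3 Proof of Lemma S5

We choose $m$ first and then take $\delta$ small. Constants without a subscript $m$ do not depend on $m$.

**Step 1: ranks of subsets.** Put $\gamma_0=\min\{1/2,|\alpha-1|/(K+2)\}$. Typically, the smallest singular value of $A_S$ is at least $c$ whenever $\big||S|-N\big|\ge\gamma_0N$.

Indeed, if $|S|\ge(1+\gamma_0)N$, a fixed unit vector has $|A_Sx|\le2c$ with probability at most $(Cc)^{|S|}$. A net of size $(C/c)^N$ and a union bound over $2^P$ subsets finish the argument for small $c$. For $|S|\le(1-\gamma_0)N$, use the transpose.

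Consequently, $u\mapsto A_S^\top u$ on $\mathbb R^{S\times K}$ has at least $\rho(|S|)$ singular values above $c$, where
$$
\rho(k)=\begin{cases}K\min\{k,(1-\gamma_0)N\},&k<(1+\gamma_0)N,\\ KN,&k\ge(1+\gamma_0)N.\end{cases}
$$
Checking the endpoints of the linear pieces gives
$$
\rho(k)/2\ge dN/2-(P-k),\qquad0\le k\le P. \tag{S4}
$$

**Step 2: separating the overlaps within blocks.** Apply Gram–Schmidt inside each block of $\mathcal P_j$. This gives $A=\mathsf TO$, where $\mathsf T$ is block diagonal and lower triangular, and the rows of $O$ are orthonormal within blocks.

By the Bartlett decomposition [20], $\mathsf T$ is independent of $O$. Its strictly lower part $\Omega$ has independent $\mathcal N(0,1/N)$ entries within blocks, and the $i$th diagonal entry of a block has law $\chi_{N-i+1}/\sqrt N$. Typically, $\|\Omega\|_{\rm op}\le C\sqrt\delta$ and the diagonal entries are $1+O(\delta)$. Thus $\|A-O\|_{\rm op}\le C\sqrt\delta$. The block-diagonal part of $\Gamma$ differs from
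$$
\tilde\Gamma=\Omega+\Omega^\top
$$
by $O(\delta)$ in operator norm.

Replace the inputs by the rows of $O$, and recompute the labels with the same noise. Let $\tilde y,\tilde J,\tilde h,\tilde G,\tilde D$ be the resulting quantities in (S1) for $\mathcal P_j$. They are independent of $\tilde\Gamma$. The part of $J$ between different blocks equals $\mathsf T\tilde J\mathsf T^\top$. Therefore
$$
\|J-\tilde J\|_{\rm op}\le C\sqrt\delta,\qquad\|h-\tilde h\|+\|y-\tilde y\|\le C\sqrt{\delta N}. \tag{S5}
$$

**Step 3: linearization.** Let $\xi\in\{1,\dots,m\}^P$ be the next digits, and use a superscript $\xi$ for the corresponding refinement. Put
$$
k=h^\xi-h,\qquad u^\xi=\big((\Pi^\xi-\Pi)\circ\tilde\Gamma\big)\tilde G .
$$
Entrywise multiplication by $\Pi^\xi-\Pi$ increases the operator norm of a block-diagonal matrix by at most $m^2$. By (S3) and (S5),
$$
k=\eta u^\xi+\eta\tilde J(G^\xi-G)+O_m(\delta\sqrt N).
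$$
Also $G^\xi-G=\tilde Dk+r$, where $\tilde D$ acts row by row and
$$
|r_\nu|\le C|k_\nu|\min\{1,\ |k_\nu|+|h_\nu-\tilde h_\nu|+|y_\nu-\tilde y_\nu|\}.
$$
The minimum is at most $\delta^{1/4}$ outside $C\sqrt\delta N$ rows. With $\mathcal L=O^\top(I-\eta\tilde D\tilde J)^{-1}$, we obtain
$$
V^\xi-V_j=\eta^2\mathcal L\tilde Du^\xi+\eta\mathcal Lr^\xi+O_m(\delta^{3/4}\sqrt N), \tag{S6}
$$
where $r^\xi$ has at most $C\sqrt\delta N$ nonzero rows and norm at most $C\sqrt{\delta N}$. For small $\delta$, the differences of such sparse arrays have a deterministic net of mesh $\sqrt{\delta N/m}$ and size at most $e^N$.

Finally, $\|\mathcal L-A^\top\|_{\rm op}\le C(\eta+\sqrt\delta)$. After decreasing $\eta_1$, independently of $\gamma$, the rank bounds of Step 1 hold for $\mathcal L$ with $c/2$.

**Step 4: most examples are regular.** Call $\nu$ *regular* if $\tilde D_\nu$ has smallest singular value at least $c_\gamma$ and its block $B$ satisfies
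$$
\sum_{\mu\in B}\tilde g_\mu\tilde g_\mu^\top\succeq c\,\delta N I .
$$
Consider the actual SGD run under $\pi$, stopped if it leaves $\mathcal W_{2R}$. Given the past, each pair $(h_\nu,y_\nu)$ has uniformly bounded density and moments. By (A3), the probability that $D$ has a singular value below $2c_\gamma$ tends uniformly to zero as $c_\gamma\to0$. By Lemma S3(b), the conditional expectation of $gg^\top$ is at least $cI$.

Azuma's inequality gives the corresponding empirical bounds, including the bound in each block. Equations (S3) and (S5) transfer them to the tilded quantities outside $O_\gamma(\delta N)$ examples. Thus, for small $c_\gamma$ and then small $\delta$, typically all but $\gamma N$ examples are regular.

Call $\xi$ *even* if each of the $m$ parts of every block receives a fraction $1/m$ of its sum of $\tilde g_\mu\tilde g_\mu^\top$, up to $N^{2/3}$. This holds typically, by Hoeffding's inequality.

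**Step 5: covariance.** Condition on $\mathcal P_j$, $O$ and the noise, with the preceding bounds on $\mathcal L$ and on the regular examples. Fix even $\xi,\xi'$, and put
$$
e=\Pi^\xi-\Pi^{\xi'},\qquad d_\nu=|\xi_\nu-\xi'_\nu|,\qquad w=u^\xi-u^{\xi'}.
$$
The array $w$ is Gaussian, and
$$
\operatorname{Var}\langle p,w\rangle=\frac1N\sum_{\nu\ne\mu}e_{\nu\mu}^2\Big[(p_\nu\cdot\tilde g_\mu)^2-(p_\nu\cdot\tilde g_\mu)(p_\mu\cdot\tilde g_\nu)\Big]. \tag{S7}
$$
We have $e_{\nu\mu}^2\ge|e_{\nu\mu}|/2$. Evenness gives
$$
\sum_\mu e_{\nu\mu}\tilde g_\mu\tilde g_\mu^\top=\frac{\xi_\nu-\xi'_\nu}{m}\sum_{\mu\in B}\tilde g_\mu\tilde g_\mu^\top+o(N).
$$
So the first term of (S7) is at least $(c\delta/m)\sum_{\nu\ {\rm regular}}d_\nu|p_\nu|^2$. The matrix of the second term has bounded Frobenius norm. It therefore has only $O(1)$ eigenvalues exceeding any fixed threshold in absolute value, uniformly in $N$.

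Let $\Sigma$ be the covariance of $\mathcal L\tilde Dw$, and put $k_x=\#\{\nu:d_\nu\ge x\}$. Apply Step 1 to the regular examples counted by $k_x$. Weyl's inequalities and (S4) show that, for $\tau=c'_\gamma\delta/m$ and $1\le x\le m$,
$$
\tfrac12\#\{i:\lambda_i(\Sigma)\ge\tau x\}\ge(d/2-\gamma)N-(P-k_x)-O(1).
$$
Integrating against ${\rm d}x/x$ yields
$$
\det(I+\Sigma/\tau)^{-1/2}\le m^{-(d/2-\gamma)N+O(1)}\prod_\nu\frac m{\max\{d_\nu,1\}}. \tag{S8}
$$

**Step 6: collisions.** Say that $\xi,\xi'$ *collide* if $\|V^\xi-V^{\xi'}\|\le2C_3\sqrt{N/m^{j+1}}$. On the typical event where (S6) holds, a collision puts $\mathcal L\tilde Dw$ within $C_\eta\sqrt{\delta N/m}$ of one of $e^N$ points independent of $\tilde\Gamma$.

Any Gaussian vector $X$ with covariance $\Sigma$ satisfies
$$
\mathbb P(\|X-z\|^2\le b\tau)\le e^{b/2}\,\mathbb Ee^{-\|X-z\|^2/(2\tau)}\le e^{b/2}\det(I+\Sigma/\tau)^{-1/2}.
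$$
For independent uniform digits, the factors in (S8) are independent and have mean at most $3+2\log m$. The probability that the typical event holds and two independent digit vectors are even and collide is thus at most
$$
e^{C_{\gamma,\eta}N}(3+2\log m)^Pm^{-(d/2-\gamma)N+O(1)}\le m^{-(d/2-2\gamma)N},
$$
provided $m$ was chosen large enough.

Let $q(\xi)$ be the probability, given the data and $\mathcal P_j$, that an independent $\xi'$ is even and collides with $\xi$. Define $\mathcal E_j$ by requiring that $\xi$ be even and $q(\xi)\le m^{-(d/2-3\gamma)N}$. This event is typical by Markov's inequality. Any two outputs in the ball of Lemma S5 collide, which proves the lemma. ∎

## S4 Proof of Theorem 2

Most examples will bring the weights near the target. A reserved set will then remove the remaining error. For a pool $\mathcal G$, write $\mathcal G^\circ=\{\mu\in\mathcal G:|y_\mu|\le Y_0\}$.

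### S4.1 Steering by one refinement

Fix $W^\dagger\in\mathcal W_R$, and use bars for quantities evaluated at $\bar h_\mu=W^{\dagger\top}a_\mu$. For $e$ in a fixed $c_0^2/2$-net of the unit sphere of $\mathbb R^K$, let
$$
T_e=\{\mu\in\mathcal G^\circ:|\bar g_\mu|<1/c_0,\ |e\cdot\bar g_\mu|>c_0\}.
$$
We use two kinds of partition of $\mathcal G^\circ$, each with a nominal block size $n$ and a scale $s$.

**Coarse partitions.** There is one block. Set $n=\beta N$ and $s=\beta$.

**Fine partitions.** The pool is a union of fixed *cells*, each a pool of size $\beta_0N$, with $\beta_0\ge1$. At level $j$, each $\mathcal C^\circ$, for a cell $\mathcal C$, is divided into $4^j$ blocks. Set $n=4^{-j}\beta_0N$ and $s=\sqrt{n/N}$.

The *marks* are the functions of $\mu$ given by $1$, by $\mathbf 1_{T_e}(\mu)$, and by $N\Gamma_{\nu\mu}^2$ for $\nu\in\mathcal G^\circ$. They are at most $C\log N$, by Lemma S1(a). A fine partition is *balanced* if every mark $w$ and every block $B\subset\mathcal C^\circ$ satisfy
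$$
\Big|\sum_Bw-4^{-j}\sum_{\mathcal C^\circ}w\Big|\le\sqrt n\log^3N .
$$
If $n\ge\frac14\log^7N$, balance and Lemmas S1 and S3 imply
$$
|B|\le2n,\qquad|B\cap T_e|\ge c_0n/2,\qquad\sum_{\mu\in B}\Gamma_{\nu\mu}^2\le Cn/N. \tag{S9}
$$
These bounds also hold for a coarse partition. Write $\Gamma_{\mathcal P}$ for the block-diagonal part of $\Gamma$.

**Lemma S6.** *There are positive constants $\beta_0,\beta_1,\Theta,\varepsilon_0,c_1,C_1$ for which the following holds typically. Let $\beta\ge\beta_1$, $\eta\beta\le\varepsilon_0$, $\|X-W^\dagger\|\le\varepsilon_0\sqrt N$ and $\|\Lambda\|^2=N$. Let $\mathcal P$ be coarse, or balanced and fine with $n\ge\log^7N$ and*
$$
\|\Gamma_{\mathcal P}G\|\le\Theta s\sqrt{\beta N}. \tag{S10}
$$
*There is a refinement $\mathcal P'$ such that $v=\Psi_{\mathcal P'}(X)-\Psi_{\mathcal P}(X)$ satisfies*
$$
\langle\Lambda/\sqrt N,v\rangle\ge c_1b,\qquad\|v\|\le C_1b,\qquad b=\eta^2\beta s\sqrt N. \tag{S11}
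$$
*In the coarse case, $\mathcal P'$ is a total order. In the fine case, it is balanced at the next level and $\|\Gamma_{\mathcal P'}G'\|\le\frac38\Theta s\sqrt{\beta N}$. A random construction succeeds with probability bounded below.*

*Proof.* Evaluate $g_\mu,D_\mu$ at the solution of (S1). Put
$$
\lambda_\mu=\Lambda^\top a_\mu,\qquad p_\mu=D_\mu^\top\lambda_\mu,\qquad H_{\nu\mu}=\Gamma_{\nu\mu}(p_\nu\cdot g_\mu-p_\mu\cdot g_\nu).
$$
Then $\|p\|\le C\sqrt{\beta N}$ and $\|h-\bar h\|\le C\varepsilon_0\sqrt{\beta N}$.

**Step 1: many pairs fail to commute.** Call $\nu$ a *mover* if it satisfies the event in Lemma S3(c) at $W^\dagger$. There are at least $c_0\kappa\beta N$ movers. Call $\mu$ *exceptional* if $|\lambda_\mu|>c_*/\kappa$ or $|h_\mu-\bar h_\mu|>\kappa$.

Suppose that $\nu$ is a mover, that $\bar D_\nu^\top\lambda_\nu$ has direction within $c_0^2/2$ of $e$, and that $\mu\in T_e$. If neither example is exceptional, then
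$$
|p_\nu\cdot g_\mu-p_\mu\cdot g_\nu|\ge c_0^2/2-C\kappa-Cc_*\ge c_0^2/4,
$$
for small $c_*$ and $\kappa$.

There are at most $C(\kappa^2/c_*^2+\varepsilon_0^2/\kappa^2)\beta N$ exceptional examples. Discard them, along with every block containing more than $c_0n/4$ of them. By (S9), this multiplies the number discarded by at most a constant. Choose $\kappa$ small, then $\beta_0$ large and $\varepsilon_0$ small. At least $c_0\kappa\beta N/2$ movers remain.

In each remaining block, let $S_B$ be the movers assigned to the most frequent net direction $e$. Let $T_B$ be the nonexceptional members of $B\cap T_e$. These sets are disjoint, and $|T_B|\ge c_0n/4$. For discarded blocks, take both sets empty.

The blocks with $|S_B|<\log^2N$ contribute only $o(N)$ movers. Lemma S1(d) therefore gives
$$
\sum_B\|H_B\|^2\ge c\beta n,\qquad H_B=(H_{\nu\mu})_{\nu\in S_B,\ \mu\in T_B}. \tag{S12}
$$
Both $p$ and $g$ are bounded on $S_B\cup T_B$. From now on, constants may depend on $\kappa$ and $\beta_0$, but not on $\beta$.

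**Step 2: a random refinement.** We can write $H_{\nu\mu}=\gamma\,\mathsf u_\nu\cdot\mathsf v_\mu$ on $S_B\times T_B$, with vectors of norm at most one and $\gamma=Cn/(Ns)$.

- In the coarse case, rescale $a_\nu\otimes(p_\nu,g_\nu)$ and $a_\mu\otimes(g_\mu,-p_\mu)$.
- In the fine case, use the rows of $H_B/\gamma$ and distinct coordinate vectors. The rows have norm at most one by (S9).

Draw an independent standard Gaussian vector $\zeta$ for each block. Given $\zeta$, draw independent signs $\sigma_\mu,\tau_\mu$ with
$$
\mathbb E[\sigma_\mu|\zeta]=\sin(\mathsf v_\mu\cdot\zeta)\quad(\mu\in T_B),\qquad\mathbb E[\tau_\nu|\zeta]=\sin(\mathsf u_\nu\cdot\zeta)\quad(\nu\in S_B).
$$
All other conditional means are zero. Split each block into four, ordered lexicographically by $(\sigma,\sigma\tau)$. Within the old block,
$$
\Pi'_{\nu\mu}-\tfrac12=\frac{\sigma_\nu-\sigma_\mu}4+\frac{\sigma_\nu\tau_\nu-\sigma_\mu\tau_\mu}8+\frac{\sigma_\mu\tau_\nu-\sigma_\nu\tau_\mu}8. \tag{S13}
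$$
In the coarse case, also order each new block uniformly at random. This preserves $\mathbb E\Pi'$.

Only the last term in (S13) has nonzero mean. Moreover,
$$
\mathbb E\sin(\mathsf u\cdot\zeta)\sin(\mathsf v\cdot\zeta)=e^{-(|\mathsf u|^2+|\mathsf v|^2)/2}\sinh(\mathsf u\cdot\mathsf v).
$$
Since $x\sinh x\ge x^2$, the array $u=(J'-J)G$ satisfies
$$
\mathbb E\langle p,u\rangle\ge\frac c\gamma\sum_B\|H_B\|^2\ge c\beta Ns. \tag{S14}
$$
In the coarse case, Lemma S1(b) gives $\|u\|\le Cs\sqrt{\beta N}$ for every outcome. Thus $\langle p,u\rangle\ge c\beta Ns/2$ with probability bounded below.

**Step 3: preserving the fine estimates.** Let signs act by multiplying rows, and define $\mathcal V$ by
$$
\|\Gamma_{\mathcal P}\sigma G\|+\|\Gamma_{\mathcal P}\tau G\|+\|\Gamma_{\mathcal P}\sigma\tau G\|=\mathcal V s\sqrt{\beta N}.
$$
We claim that $\mathbb E\mathcal V^2\le C$, independently of $\Theta$. The signs $\sigma_\mu$ are centered and uncorrelated, as are the signs $\sigma_\mu\tau_\mu$. By (S9), their contributions to the squared norms are at most $Cs^2\|G\|^2$. The conditional variance of the $\tau$ term has the same bound.

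The conditional mean of the $\tau$ term is a centered function of $\zeta$. The Gaussian Poincaré inequality and the Schatten–Hölder inequality bound its expected squared norm in one block by
$$
C\|\Gamma_B\|_4^2\|H_B/\gamma\|_4^2\le C\|\Gamma_B\|_4^4/s^2\le Cns^2 .
$$
Here we used Lemma S1(e) in the cell. We also used that $H_B$ is a sum of $2K$ copies of a submatrix of $\Gamma_B$, multiplied on both sides by bounded diagonal matrices. Summing over blocks proves the claim.

Equation (S13) gives $\|u\|\le(\Theta+\mathcal V)s\sqrt{\beta N}$. Hence $z=\langle p,u\rangle/(\beta Ns)$ is at most $C(\Theta+\mathcal V)$. Choose $\vartheta>0$, independently of $\Theta$, so that $z-\vartheta\mathcal V^2$ has mean at least $c/2$. This variable is bounded above, so it exceeds $c/4$ with probability bounded below. On that event,
$$
z\ge c/4,\qquad\mathcal V\le C(1+\sqrt\Theta)\le\Theta/4,
$$
once $\Theta$ is large. We also take $\Theta$ large enough that (S10) always holds at level zero.

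Two examples stay in the same block with indicator $(1+\sigma_\nu\sigma_\mu)(1+\tau_\nu\tau_\mu)/4$. Consequently,
$$
\|\Gamma_{\mathcal P'}G\|\le\tfrac14(\Theta+\mathcal V)s\sqrt{\beta N}\le\tfrac5{16}\Theta s\sqrt{\beta N}.
$$
Replacing $G$ by $G'$ adds at most $C\varepsilon_0\Theta s\sqrt{\beta N}$. For small $\varepsilon_0$, this gives the required factor $3/8$.

For balance, consider $\sum_B\chi_\mu w_\mu$, where $w$ is a mark and $\chi\in\{\sigma,\tau,\sigma\tau\}$. Lemma S1(a) gives $\|H_B/\gamma\|_{\rm op}\le C\sqrt{\log N}$. The conditional mean of this sum is therefore centered and $C\sqrt n\log^{3/2}N$-Lipschitz in $\zeta$.

Gaussian concentration and Hoeffding's inequality bound all these sums by $\frac13\sqrt n\log^3N$, except with probability $e^{-c\log^3N}$. The sum over a new block is $\frac14\sum_B(1\pm\sigma_\mu)(1\pm\tau_\mu)w_\mu$. Its discrepancy is at most half the old tolerance, which is exactly the new tolerance.

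**Step 4: the nonlinear error.** In both cases we now have $\|u\|\le Cs\sqrt{\beta N}$ and $\langle p,u\rangle\ge c\beta Ns$. Put $k=h'-h$. Taylor's formula gives
$$
|\langle\Lambda,v\rangle-\eta\langle p,k\rangle|\le C\eta\sum_\nu|\lambda_\nu|\min\{|k_\nu|,|k_\nu|^2\}.
$$
Split the sum at $|\lambda_\nu|=b_*$. Lemmas S1(c) and S4(b), together with $s\le\beta$, yield
$$
|\langle\Lambda,v\rangle-\eta^2\langle p,u\rangle|\le C\eta^2\beta Ns\Big(b_*\varepsilon_0+\sqrt{\beta^{-1}+b_*^{-2}\log b_*}\Big).
$$
Choose $b_*$ and $\beta_1$ large, with $\beta_1$ a multiple of $\beta_0$, and then decrease $\varepsilon_0$. The error is at most half the gain. Lemma S4(b) supplies the norm bound in (S11). ∎

### S4.2 Removing a small error

**Proposition S7.** *There is $r>0$ such that, for all sufficiently small $\eta$, a pool $\mathcal A$ of duration at most one typically has the following property. For each $W^\dagger\in\mathcal W_R$ there is $Z\in\mathcal W_{2R}$ such that, from any input within $r\sqrt N$ of $Z$, some order of $\mathcal A^\circ$ ends within $\log^4N$ of $W^\dagger$.*

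*Proof.* Apply (S11) in the direction opposite to an error $e$. Then $\|e+v\|^2\le\|e\|^2-2c_1b\|e\|+C_1^2b^2$. With $C_2=C_1^2/c_1+C_1$, this implies
$$
\|e+v\|\le\max\{\|e\|-c_1b/2,\ C_2b\}. \tag{S15}
$$
Define $\varrho>0$ by $\varrho^2=1-c_1/(8C_2)$. The set $\mathcal A$ consists of the following pools, in order:

- coarse pools of durations $t_i=t_1\varrho^{i-1}$, for as long as $t_i\ge\eta\beta_1$;
- $I=\lceil16C_2\beta_1/c_1\rceil$ fine pools, each of size $\beta_1N$ and initially at level zero.

Take $t_1$ to be a small constant and then $\eta$ small. The total duration is small, and all states below remain within $\varepsilon_0\sqrt N$ of $W^\dagger$. Run the initial partition maps backward from $W^\dagger$. This defines a reference trajectory, whose starting point is $Z$. Put $r=2C_2t_1^2$.

**Coarse pools.** Suppose that the error before pool $i$ is at most $2C_2t_i^2\sqrt N$. Its unrefined map multiplies the error by at most $1+Ct_i$. By (S15), a total order reduces it to at most
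$$
(2C_2-c_1/4)t_i^2\sqrt N=2C_2t_{i+1}^2\sqrt N .
$$
The fine pools are therefore entered with error at most $2C_2\eta^2\beta_1^2\sqrt N$.

**Fine pools.** We refine these pools in successive sweeps. The sweeps are computations used to choose the order, and SGD will visit each example only once.

Let $s_j=2^{-j}\sqrt{\beta_0}$ and $b_j=\eta^2\beta_1s_j\sqrt N$. Before sweep $j$, recompute the backward reference trajectory using the level-$j$ maps. We maintain an entry error of at most $4C_2\beta_1b_j$, which holds for $j=0$.

Refine the pools in turn. For small $\eta$, the growth of the error in each pool is at most $c_1b_j/4$. By (S15), each refinement lowers the error by a net amount $c_1b_j/4$ or brings it below $C_2b_j$. After $I$ pools, it is at most $C_2b_j$. The inverse of the composed map is $2$-Lipschitz, so the next entry error is at most $4C_2b_{j+1}$.

It remains to check (S10). After sweep $j$, it holds at the new level with $\frac34\Theta$ in place of $\Theta$. During the next sweep, refinements of earlier pools change the input of a given pool by at most $2IC_1b_{j+1}$. This changes $\Gamma_{\mathcal P}G$ by at most $C\beta_1^{3/2}Ib_{j+1}$. For small $\eta$, the change fits within the remaining quarter, uniformly in $j$.

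Stop when $n<\log^7N$, and order each block arbitrarily. By Lemma S1(b), this changes $J$ by at most $C\log^4N/\sqrt N$ in operator norm. Lemma S4(b) bounds the total final error by $CI\eta^2\beta_1\log^4N$, which is at most $\log^4N$ for small $\eta$. ∎

### S4.3 Using all remaining examples

Examples that are not needed for steering must still be presented. We assign them to a few fixed weight matrices, called *stations*, so that their updates cancel at each station.

**Lemma S8.** *There is a constant $n_0$ with the following property. Let $[U_1,\dots,U_{n_0}]/\sqrt N$ be a uniformly random orthonormal frame, with $U_i\in\mathbb R^{N\times K}$. Typically, for all $Y\ge Y_0$ and all $\Lambda_i$ with $\max_i\|\Lambda_i\|^2=N$,*
$$
\mathbb E\Big[\mathbf 1_{|y|\le Y}\max_i\langle\Lambda_i,F(U_i)\rangle\Big]\ge c_0/2,
$$
*where the expectation is over a fresh example.*

*Proof.* Write $\varphi_i=\langle\Lambda_i,F(U_i)\rangle=\lambda_i\cdot g(h_i,y)$. For each index $i_*$,
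$$
\max_i\varphi_i\ge(\varphi_{i_*})_+-\min_i|\varphi_i| .
$$
By Lemma S3(a), it suffices to make $\mathbb E\min_i|\varphi_i|$ small. Moving the frame by $o(\sqrt N)$ makes it orthogonal to the teacher and changes this expectation by $o(1)$. The $h_i$ are then independent standard Gaussians. They are independent of $y$ and of the coordinates $z_*$ of $x$ in the teacher's span.

Fix $\kappa>0$. Since $\ell\ge0$, the function $\ell(h,y)+\frac\kappa5\log(1+|h|^2)$ attains its minimum. The minimizer belongs to the open set
$$
\mathcal Z_y=\{h:(1+|h|)\,|g(h,y)|<\kappa\}.
$$
Its Gaussian measure $q(y)$ is positive and lower semicontinuous, so it is bounded below on compact sets.

With probability tending to one as $n_0\to\infty$, uniformly in $N$, at least $n_0q(y)/2$ of the $h_i$ lie in $\mathcal Z_y$. On this event,
$$
\min_i|\varphi_i|\le\frac2{n_0q(y)}\sum_i\mathbf 1_{h_i\in\mathcal Z_y}|\lambda_i|\,|g(h_i,y)| .
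$$
Since $\mathbb E[|\lambda_i|\mid h_i,z_*,y]\le1+|h_i|+|z_*|$, the right side has expectation at most $C\kappa$. The complementary event contributes a vanishing amount because $\mathbb E\varphi_1^2\le C$. Choose $\kappa$ small and then $n_0$ large. ∎

**Proposition S9.** *There is $T_0$ such that, for sufficiently small $\eta$ and $T_0\le\eta\alpha\le2T_0$, the following holds typically. For every $W_0\in\mathcal W_R$ and $Z\in\mathcal W_{2R}$, some order of all examples outside $\mathcal A^\circ$ takes $W_0$ within $r\sqrt N$ of $Z$.*

*Proof.* We choose constants in the order $t_0,T_0,Y,m$, and finally $\eta$.

**Large labels.** First present all examples with $|y|>Y$, where $Y\ge Y_0$. Their typical fraction tends to zero as $Y\to\infty$. Lemma S1 and (S2) show that, for large $Y$ and small $\eta$, the resulting weights $X$ lie in $\mathcal W_{2R}$.

**A path.** Choose $U_0$ with $U_0^\top U_0=NI$, orthogonal to $X$, $Z$ and the stations. The polygonal path
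$$
X\to U_0\to U_1\to\dots\to U_{n_0}\to U_0\to Z
$$
stays in $\mathcal W_{4R}$, because consecutive vertices are orthogonal. Cut each segment into $m$ equal steps.

For each step $V\to V'$, reserve a separate pool $\mathcal G$ of duration $t_0/m$, disjoint from $\mathcal A$. By Lemma S3(a), the convex set
$$
\Big\{\eta\sum_{\mu\in\mathcal G^\circ}w_\mu F_\mu(V):0\le w_\mu\le1\Big\}
$$
has support function at least $c_0t_0\sqrt N/m$ in every unit direction. It contains $V'-V$ if the constant $t_0$ is large enough.

A vertex solution has at most $NK$ fractional coefficients. By Lemma S1(a), rounding them changes the sum by at most $C\eta\sqrt{\beta\log\beta}\sqrt N$, where $\beta=t_0/(m\eta)$. Relative to $\sqrt N$, this tends to zero with $\eta$. The selected examples form the batch for that step.

**The other examples.** The reserved pools, including $\mathcal A$, have total duration at most $T_1=1+(n_0+3)t_0$. Divide all indices into $m$ fixed slices, each containing equal shares of the reserved and unreserved indices.

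Within a slice, assign to $U_1$ every unused reserved example outside $\mathcal A^\circ$. Their total update has norm at most $CT_1\sqrt N/m$. The constant is independent of $Y$, because $|g|\le C(1+|y|+|h|)$.

Assign each unreserved example with $|y|\le Y$ fractionally to the stations, with weights summing to one. The attainable tuples of total updates form a convex set. By Lemmas S2 and S8, its support function satisfies
$$
\eta\sum_\mu\max_i\langle\Lambda_i,F_\mu(U_i)\rangle\ge\frac{c_0(T_0-T_1)\sqrt N}{4m}\max_i\|\Lambda_i\| .
$$
For large $T_0$, we can therefore cancel the update already assigned to $U_1$ and obtain zero at every other station. A vertex solution splits at most $n_0NK$ examples. Rounding again has vanishing relative cost as $\eta\to0$. This produces $m$ batches at each station.

**Following the path.** Present the batches along the path, inserting the station batches when their station is reached. Use any order within a batch.

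Each batch lies in a pool of duration $t\le C/m$, and the sum of these durations is bounded independently of $m$. By Lemma S4(a), a batch with reference point $V$ and actual input $X'$ satisfies
$$
\Big\|\Psi(X')-X'-\eta\sum_\mu F_\mu(V)\Big\|\le C_Yt\big(\|X'-V\|+t\sqrt N\big).
$$
The discrete Gronwall inequality bounds the error along the path by $C_{Y,T_0}(1/m+o_\eta(1))\sqrt N$, where $o_\eta(1)\to0$ as $\eta\to0$ at fixed $m$. Take $m$ large and then $\eta$ small. ∎

### S4.4 Conclusion

Propositions S9 and S7 prove (3) when $T_0\le\eta\alpha\le2T_0$. All the data estimates are uniform in the initial and target weights.

For larger $\alpha$, divide the data into finitely many parts with durations in $[T_0,2T_0]$. Apply the result to each part, with target $W^\dagger$ and with $R+1$ in place of $R$.

The construction uses polynomially many linear programs, contraction iterations and random refinements. Each refinement can be checked and succeeds with probability bounded below, so $O(\log N)$ trials suffice with high probability. The strict margins in the estimates allow the iterations to be stopped at inverse-polynomial accuracy. No step uses the teacher weights.

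For the converse, apply (S2) to the whole dataset, where $\omega\le C\eta(1+\alpha)$. Increasing $T_0$ and decreasing $\eta_0$ makes the displacement at most $\sqrt N/2$.

Finally, the lower bound on $W^\top W/N$ was needed only for Lemma S3, whose proof includes the case $K=1$, $f'(0)\neq0$. This completes the proof of Theorem 2. ∎
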